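# Hölder Calmness and Necessary Optimality Conditions for Optimization Problems with Variational Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an optimization problem with a variational inequality constraint over a closed convex set Ω, the Kuhn–Tucker condition involving the Mordukhovich coderivative is known to hold under calmness. Let Ω be semialgebraic or, more generally, definable in a polynomially bounded o-minimal structure. We show that Hölder calmness of some order α < 1, depending only on Ω, is then enough. The other data are assumed Lipschitz and polyhedral up to a second order error at the solution, which covers $C^{1,1}$ functions with a polyhedral abstract constraint. For such constraints, a Hölder error bound of the same order is a constraint qualification for every Lipschitz objective. Every o-minimal structure that is not polynomially bounded contains an Ω for which both statements fail. We also find the exact threshold order of calmness for a family of planar sets and for products of polyhedra, second order cones, and semidefinite cones.

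**Key words.** variational inequality constraints, Hölder calmness, error bounds, coderivatives, o-minimal structures

**AMS subject classifications.** 49J53, 90C33, 90C46

## 1. Introduction.

We are concerned with the problem

$$
\text{(OPVIC)}\qquad \min f(x,y)\quad\text{s.t.}\quad \psi(x,y)\le0,\quad (x,y)\in C,\quad 0\in F(x,y)+N(y,\Omega).
$$

Here $C\subseteq R^{n+m}$ is closed and $\Omega\subseteq R^m$ is closed and convex. The mapping $\Phi:=(f,\psi,F)$, with values in $R\times R^d\times R^m$, is Lipschitz near a feasible point $\bar u=(\bar x,\bar y)$. Put $M:=\operatorname{gph}N_\Omega$, $\bar z:=-F(\bar u)$, and $\bar v:=(\bar y,\bar z)$. The Kuhn–Tucker condition, also called M-stationarity, asks for $\gamma\in R^d_+$ and $\eta\in R^m$ with $\langle\psi(\bar u),\gamma\rangle=0$ and

$$
0\in\partial f(\bar u)+\partial\langle\psi,\gamma\rangle(\bar u)+\partial\langle F,\eta\rangle(\bar u)+\{0\}\times D^*N_\Omega(\bar v)(\eta)+N(\bar u,C).\tag{KT}
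$$

Ye [15, Theorem 3.6] derived (KT) from calmness, which means that violating the constraints by $\epsilon$ can lower the objective by at most $O(\epsilon)$. (See the remark after Definition 3.1 about the set $C$.)

Several other hypotheses have been found since. For smooth data and polyhedral sets, a Guignard condition suffices (Flegel, Kanzow, and Outrata [4]). For general sets, Gfrerer used directional metric subregularity [5], or a Guignard condition together with metric subregularity of the linearized constraints [6]. Both still involve a linear estimate. Mehlitz [9] used asymptotic regularity of the constraints.

On the other hand, problems with subanalytic data satisfy a Hölder estimate $O(\epsilon^\alpha)$ for some $\alpha>0$; see Luo, Pang, Ralph, and Wu [7]. It is natural to ask which orders $\alpha$ yield multipliers. The closest earlier work is that of Yang and Meng [14], where $\alpha>1/2$ suffices for nonlinear programs with $C^{1,1}$ data. Meng and Yang [10] extended this approach to ordinary complementarity constraints. The constraint sets in both papers are polyhedral.

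The purpose of this paper is to treat nonpolyhedral Ω. We attach to closed sets a *weight* $\sigma$, which measures how well they are approximated by iterated tangent cones. If the data have weight $\sigma$ and (KT) fails, then a violation of size $\epsilon$ lowers the objective by at least a multiple of $\epsilon^{1-\sigma}$, for every small $\epsilon$ (Theorem 3.4). When Φ and $C$ are polyhedral up to a second order error, this has the following consequences.

1. If Ω is definable in a polynomially bounded o-minimal structure, then one order $\alpha<1$ yields (KT) for all $n$, $d$, and all such data (Theorem 3.5). No cone reducibility or regular description of Ω is needed. Spectrahedra, hyperbolicity cones, the copositive cone, and $p$-order cones are all covered.
2. Polynomial boundedness is necessary, and every number in $[1/2,1)$ is the exact threshold for some planar Ω (Example 3.6).
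3. For products of polyhedra, second order cones, and semidefinite cones, the exact threshold at $\bar v$ is $1-2^{-(\ell+1)}$, where $\ell$ measures the failure of strict complementarity (Theorem 3.7).
4. If the Hölder estimate is an error bound for the constraints, $f$ may be any Lipschitz function (Theorem 4.3).

Section 2 introduces and estimates weights. Section 3 contains the optimality conditions, section 4 the constraint qualifications, and section 5 an application to bilevel programs.

Norms are Euclidean. A set is *polyhedral* if it is a finite union of convex polyhedra. Cones need not be convex, $K^\circ$ is the polar of $K$, and $\mathbb S^r_+$ is the cone of positive semidefinite matrices of order $r$. Since all statements are local, we take Φ to be globally Lipschitz.

## 2. Preliminaries.

We write $T(w,S):=\limsup_{t\downarrow0}(S-w)/t$ for the tangent cone, $N(w,S)$ for the limiting normal cone, and $\partial$ for the limiting subgradient. The relation $\xi\in D^*N_\Omega(\bar v)(\eta)$ means $(\xi,-\eta)\in N(\bar v,M)$. For a Lipschitz function $\varphi$, the lower Dini derivative
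$$\varphi'(w;h):=\liminf_{t\downarrow0}\frac{\varphi(w+th)-\varphi(w)}t$$
is Lipschitz and positively homogeneous in $h$.

**Proposition 2.1** (see [12, Chapters 6 and 8–10]). *Let $S$ be closed, $w\in S$, and let $\varphi$, $\tilde\varphi$, $G$ be Lipschitz.*

(a) *If $w$ minimizes $\varphi$ locally over $S$, then $0\in\partial\varphi(w)+N(w,S)$. Moreover $\partial(\varphi+\tilde\varphi)\subseteq\partial\varphi+\partial\tilde\varphi$.*

(b) *$(\xi,-\eta)\in N((u,G(u)),\operatorname{gph}G)$ if and only if $\xi\in\partial\langle G,\eta\rangle(u)$.*

(c) *The normal cone to a product is the product of the normal cones. A $C^1$ diffeomorphism transforms normal cones by the inverse transpose of its Jacobian.*

(d) *$N(h,T(w,S))\subseteq N(w,S)$ for $h\in T(w,S)$, and $\partial[\varphi'(w;\cdot)](h)\subseteq\partial\varphi(w)$ for all $h$.*

Part (d) is [12, Proposition 6.27(a)], applied to $S$ and to the epigraph of $\varphi$.

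For a closed cone $T$, let $L(T)$ be the subspace $\{e:T+se=T\ \forall s\in R\}$. For a positively homogeneous Lipschitz function $\varphi$, let $L(\varphi):=\{e:\varphi(\cdot+se)=\varphi\ \forall s\in R\}$.

**Lemma 2.2.** *If $h\in T$, then $L(T(h,T))\supseteq L(T)+Rh$. If $\varphi(h)=0$, then $L(\varphi'(h;\cdot))\supseteq L(\varphi)+Rh$.*

*Proof.* Translation invariance passes to tangent cones and Dini derivatives. Invariance along $h$ follows from homogeneity and the identity $h+t(v+sh)=(1+ts)\big(h+\frac t{1+ts}v\big)$. □

For $\theta\in(0,\infty]$ let $\tau(\theta):=\theta/(1+\theta)$. We use the conventions $\tau(\infty)=1$ and $\|h\|^\infty=0$ for small $h$.

**Definition 2.3.** A closed set $S$ is *$\theta$-conical* at $w\in S$ if there is a closed cone $T$ such that, as $h\to0$,
$$
\operatorname{dist}(w+h,S)=O(\|h\|^{1+\theta})\ \text{ for }h\in T,\qquad \operatorname{dist}(h,T)=O(\|h\|^{1+\theta})\ \text{ for }h\in S-w .
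$$
A *chain* from $(S,w)$ is a finite sequence $w_0=w,w_1,\dots,w_k$ with $w_j\in S_j$, where $S_0:=S$ and $S_{j+1}:=T(w_j,S_j)$.

The set $S$ *has weight* $\sigma\in(0,1]$ *at* $w$ if for every such chain there are $\theta_0,\dots,\theta_k$ such that $S_j$ is $\theta_j$-conical at $w_j$ and $\prod_j\tau(\theta_j)\ge\sigma$. A cone has weight $\sigma$ if it has weight $\sigma$ at each of its points.

The cone $T$ in this definition is necessarily $T(w,S)$. The points of $T$ and of $S-w$ nearest to $h$ have norm at most $2\|h\|$. Hence the two estimates are equivalent to
$$
|\operatorname{dist}(w+h,S)-\operatorname{dist}(h,T)|=O(\|h\|^{1+\theta})\qquad(h\to0).\tag{2.1}
$$

**Proposition 2.4.**

(a) *Polyhedral sets have weight $1$ at every point. Linear isomorphisms preserve weights.*

(b) *If $S$ is $\theta$-conical at $w$ and $T(w,S)$ has weight $\sigma$, then $S$ has weight $\tau(\theta)\sigma$ at $w$.*

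(c) *The product of a $\theta$-conical set and a $\tilde\theta$-conical set is $\min\{\theta,\tilde\theta\}$-conical, and its tangent cone is the product of the tangent cones. A product of sets of weights $\sigma$ and $\tilde\sigma$ has weight $\sigma\tilde\sigma$.*

(d) *A $C^{1,1}$ diffeomorphism maps a $\theta$-conical set to a $\min\{\theta,1\}$-conical set with a linearly isomorphic tangent cone.*

*Proof.* A polyhedral set coincides locally with a translate of its tangent cone, which is again polyhedral. This gives the first claim in (a). The rest of (a), part (b), and the first claim in (c) follow directly from the definition. A chain in a product is therefore a pair of chains, and $\tau(\min\{\theta,\tilde\theta\})\ge\tau(\theta)\tau(\tilde\theta)$ completes (c). Part (d) follows from Taylor's formula. □

We refer to [3] for o-minimal structures on the real field. Such a structure is *polynomially bounded* if every definable function of one variable is $O(t^k)$ at infinity for some $k$. The semialgebraic sets form one. So do the globally subanalytic sets, with or without all real power functions adjoined.

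**Proposition 2.5.** *In an o-minimal structure on the real field the following hold.*

(a) [3, section 4] *A bounded definable function on $(0,1)$ has a limit at $0$.*

(b) [3, section 5] *If the structure is polynomially bounded and $e(a,t)$ is definable, there is a finite set $J\subset R$ with the following property. For each $a$, either $e(a,t)=0$ for all small $t>0$, or $e(a,t)/t^r$ has a finite nonzero limit as $t\downarrow0$ for some $r\in J$.*

(c) [11] *If the structure is not polynomially bounded, the exponential function is definable.*

**Proposition 2.6.** *Let $S\subseteq R^N$ be closed and definable in a polynomially bounded o-minimal structure. There is $\theta_S\in(0,1]$ such that, for every $w\in S$, the set $S$ is $\theta_S$-conical at $w$ and $T(w,S)$ has weight $\tau(\theta_S)^N$.*

*Proof.* Fix $k\le N$. The chains $a=(w_0,\dots,w_k)$ with $w_0\in S$ form a definable set, and the function
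$$
e(a,t):=\max_{\|h\|\le1}\big|t^{-1}\operatorname{dist}(w_k+th,S_k)-\operatorname{dist}(h,S_{k+1})\big|
$$
is definable. The lower limit of $t^{-1}\operatorname{dist}(w_k+th,S_k)$ as $t\downarrow0$ equals $\operatorname{dist}(h,S_{k+1})$. By Proposition 2.5(a) it is a limit. The convergence is uniform on the unit ball, because all these functions are $1$-Lipschitz in $h$. Hence $e(a,t)\to0$.

The exponents that occur in Proposition 2.5(b) are therefore positive. Choose $\theta_S\in(0,1]$ below all of them, for all $k\le N$. By (2.1), $S_k$ is $\theta_S$-conical at $w_k$ in every chain with $k\le N$.

Now take an arbitrary chain. If $j\ge1$ and $w_j\in L(S_j)$, then $S_j$ is $\infty$-conical at $w_j$ and $S_{j+1}=S_j$. Such a term contributes the factor $1$ and can be deleted. By Lemma 2.2, each remaining term with $j\ge1$ increases $\dim L(S_j)$, so at most $N$ of them remain. Each contributes the factor $\tau(\theta_S)$. □

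Weights can be computed explicitly for the sets
$$
\Omega=P\times K_1\times\dots\times K_s,\tag{2.2}
$$
where $P$ is a convex polyhedron and each $K_i$ is either a second order cone of dimension at least $3$ or a cone $\mathbb S^{r_i}_+$. Given $\bar v\in M$, put $\beta_i:=r_i-\operatorname{rank}\bar y_i-\operatorname{rank}\bar z_i$ for the semidefinite factors.

Let $K$ be the product of the second order factors with $\bar y_i=\bar z_i=0$ and of the cones $\mathbb S_+^{\beta_i}$ with $\beta_i\ge2$. Define $\ell=\ell(\bar v)$ by counting $1$ for each second order factor of $K$ and $\beta_i-1$ for each semidefinite factor of $K$.

The next proof uses the standard reduction of these cones [1, section 3.4.4], lifted to the graph as in Ma and Sun [8].

**Proposition 2.7.** *Let Ω have the form (2.2). There are a polyhedral cone $Q$ and a local $C^\infty$ diffeomorphism Θ with $\Theta(\bar v)=0$ that maps $M$ locally onto $Q\times\operatorname{gph}N_K$. The cone $\operatorname{gph}N_K$ has weight $2^{-\ell}$.*

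*Proof.* We treat the factors separately, the case of $P$ being clear. Two operations are available. First, if a diffeomorphism $H$ maps a convex set $D$ locally onto a convex set $D'$, then
$$(y,z)\mapsto(H(y),\nabla H(y)^{-\top}z)$$
maps $\operatorname{gph}N_D$ locally onto $\operatorname{gph}N_{D'}$. Second, the flip $(y,z)\mapsto(-z,-y)$ preserves $\operatorname{gph}N_{K_i}$, because $K_i$ is self-dual.

Consider a second order factor with $(\bar y_i,\bar z_i)\ne0$. After a flip we may assume $\bar y_i\ne0$. Near $\bar y_i$ the cone is diffeomorphic to the whole space or to a half-space, so the graph becomes polyhedral.

For a semidefinite factor, choose an orthonormal basis in which $\bar y_i=\operatorname{diag}(\bar Y_1,0)$ with $\bar Y_1\succ0$, and $\bar z_i=\operatorname{diag}(0,\bar Z_3)$. The map
$$
H\begin{pmatrix}Y_1&Y_2\\Y_2^\top&Y_3\end{pmatrix}:=\begin{pmatrix}Y_1-\bar Y_1&Y_2\\Y_2^\top&Y_3-Y_2^\top Y_1^{-1}Y_2\end{pmatrix}
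$$
has the identity as its derivative at $\bar y_i$, and it maps the cone locally onto $\{Y_3\succeq0\}$. The graph becomes the product of a subspace and the graph for a semidefinite cone of order $r_i-\operatorname{rank}\bar y_i$, taken at $(0,\bar Z_3)$. Flip and repeat. The result is a subspace times $\operatorname{gph}N_{\mathbb S_+^{\beta_i}}$ at the origin, which is polyhedral if $\beta_i\le1$. This gives Θ.

To bound the weight of a cone it suffices to consider its nonzero points, since initial zeros in a chain contribute the factor $1$. We apply the reduction above at such points, together with Proposition 2.4. For a second order cone the graph has weight $1/2$. For $\mathbb S^r_+$ it has weight $2^{-(r-1)}$, by induction on $r$: the graph is polyhedral for $r=1$, and $\beta\le r-1$ at every nonzero point. Multiplying these weights gives $2^{-\ell}$. □

## 3. Necessary optimality conditions.

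For $u=(x,y)$ and a fixed $\delta>0$, define
$$
\rho(u):=\|\psi(u)_+\|+\operatorname{dist}(u,C)+\operatorname{dist}((y,-F(u)),M),
$$
$$
\Delta(\epsilon):=\max\{f(\bar u)-f(u):\|u-\bar u\|\le\delta,\ \rho(u)\le\epsilon\}.
$$

**Definition 3.1.** (OPVIC) is *calm of order* $\alpha\in(0,1]$ at $\bar u$ if, for some $\delta>0$, $\Delta(\epsilon)=O(\epsilon^\alpha)$ as $\epsilon\downarrow0$.

Equivalently, $\bar u$ is a local minimizer of $f+\mu\rho^\alpha$ for some $\mu$ (compare [2, 14]). The condition becomes weaker as $\alpha$ decreases.

*Remark.* Calmness in [15] refers to the system $\psi(u)+p\le0$, $u\in C$, $q\in F(u)+N(y,\Omega)$. Its solutions satisfy $\rho(u)\le\|p\|+\|q\|$. Conversely, let $C=X\times R^m$. Given $u$, project $x$ onto $X$ and $(y,-F(u))$ onto $M$. This produces a solution $u'$ of such a system with
$$\|u'-u\|+\|(p,q)\|=O(\rho(u)).\tag{3.1}$$
So in this case calmness of order $1$ is the calmness of [15].

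If $C$ restricts $y$, then $C$ has to be perturbed too, and [15, Theorem 3.6] needs this amendment. For example, take the closed unit disc as Ω, with $C=\{y_2\ge1\}$, $F=0$, $f=y_1$, and no variable $x$. Then $C\cap\Omega=\{(0,1)\}$, so the problem is calm in the sense of [15]. Since $M$ is invariant under simultaneous rotations of $y$ and $z$, every $(\xi,-\eta)\in N(\bar v,M)$ has $\xi_1=0$. The first component of (KT) then reads $1=0$.

We now rewrite (OPVIC) so that all nonlinearity lies in one set. Let
$$
S:=\operatorname{gph}\Phi\times R^d_-\times C\times M,
$$
with elements $w=(u,r,p,q;\,p';\,u';\,y',z')$, and let
$$
Aw:=(p-p',\ u-u',\ y-y',\ q+z'),\qquad\varphi(w):=r.
$$
Put $w(u):=(u,\Phi(u);\psi(u);u;y,-F(u))$ and $\bar w:=w(\bar u)$. Then $w(u)\in S\cap\ker A$ whenever $u$ is feasible. For $w\in S$ with first component $u$,
$$
\rho(u)\le2\|Aw\|,\qquad\|w-w(u)\|=\|Aw\|.\tag{3.2}
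$$
We call this the *full model*. The *reduced model* omits the coordinate $r$, uses $\operatorname{gph}(\psi,F)$ in place of $\operatorname{gph}\Phi$, and has $\varphi(w):=f(u)$. It also satisfies (3.2).

**Lemma 3.2.** *In either model, (KT) follows from*
$$
0\in\partial\varphi(\bar w)+\operatorname{range}A^\top+N(\bar w,S).\tag{3.3}
$$

*Proof.* Write the middle term as $A^\top(\gamma,\zeta,\xi,\eta)$. The primed coordinates give
$$\gamma\in N(\psi(\bar u),R^d_-),\qquad\zeta\in N(\bar u,C),\qquad(\xi,-\eta)\in N(\bar v,M).$$
By Proposition 2.1(a) and (b), the remaining coordinates give
$$-\zeta-(0,\xi)\in\partial f(\bar u)+\partial\langle\psi,\gamma\rangle(\bar u)+\partial\langle F,\eta\rangle(\bar u).\qquad\square$$

Under calmness of order $1$, the point $\bar w$ minimizes $\varphi+2\mu\|A\cdot\|$ locally over $S$. This gives (3.3) and recovers the known theorem.

To go below order $1$, we use a version of Gfrerer's repeated linearization [6] that needs no subregularity. Along a chain, put $\varphi_0:=\varphi$ and $\varphi_{j+1}:=\varphi_j'(w_j;\cdot)$.

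**Lemma 3.3.** *If (3.3) fails, there is a chain $w_0,\dots,w_k$ from $(S,\bar w)$ with $k\ge1$ such that $Aw_j=0$ for all $j$, $\varphi_j(w_j)=0$ for $0<j<k$, and $\varphi_k(w_k)<0$.*

*Proof.* Suppose that $w_0,\dots,w_{j-1}$ have been chosen, where $j\ge1$. Let $E_j:=L(S_j)\cap L(\varphi_j)\cap\ker A$.

For each integer $i\ge1$, the origin does not minimize $\varphi_j+i\|A\cdot\|$ over $S_j$. Otherwise Proposition 2.1(a) and repeated use of Proposition 2.1(d) would give (3.3). So there is $h_i\in S_j$ with
$$\varphi_j(h_i)+i\|Ah_i\|<0.$$
Subtracting the projection onto $E_j$ and normalizing, we may assume $h_i\perp E_j$ and $\|h_i\|=1$. A cluster point $w_j$ then satisfies
$$w_j\in S_j\setminus E_j,\qquad Aw_j=0,\qquad\varphi_j(w_j)\le0.$$

If $\varphi_j(w_j)<0$, stop. Otherwise Lemma 2.2 gives $E_{j+1}\supseteq E_j+Rw_j$, so $\dim E_{j+1}>\dim E_j$. Hence the construction stops after finitely many steps. □

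**Theorem 3.4.** *Suppose that the set $S$ of the full model has weight $\sigma$ at $\bar w$. If*
$$
\liminf_{\epsilon\downarrow0}\ \Delta(\epsilon)/\epsilon^{1-\sigma}=0
$$
*for some $\delta>0$, then (KT) holds. In particular, calmness of any order $\alpha>1-\sigma$ implies (KT).*

*Proof.* Suppose that (KT) fails. Take the chain of Lemma 3.3 and exponents $\theta_j$ as in Definition 2.3. Since $\varphi$ is linear, $\varphi_j=\varphi$ for all $j$.

Let $W$ be a closed set, $w\in W\cap\ker A$, and $s\in(0,1]$. Say that $D(W,w,s)$ holds if for every $\delta>0$ there is $\kappa>0$ such that, for all small $\epsilon>0$, some $w'\in W$ satisfies
$$
\|w'-w\|\le\delta,\qquad\|Aw'\|\le\epsilon,\qquad\varphi(w'-w)\le-\kappa\epsilon^{1-s}.
$$
A small multiple of $w_k$ shows that $D(S_k,0,1)$ holds. We carry this property back along the chain in two steps.

*Step 1: $D(S_{j+1},0,s)$ implies $D(S_j,w_j,s\tau(\theta_j))$.* Write $\theta=\theta_j$. If $\theta=\infty$, then $S_j-w_j$ and $S_{j+1}$ coincide near $0$ and the claim is clear.

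Let $\theta<\infty$. For small $t>0$ choose $h\in S_{j+1}$ with
$$\|h\|\le1,\qquad\|Ah\|\le t^\theta,\qquad\varphi(h)\le-\kappa t^{\theta(1-s)}.$$
There is $w'\in S_j$ with $w'=w_j+th+O(t^{1+\theta})$. Hence $\|Aw'\|\le ct^{1+\theta}$ for a constant $c>0$. Since $s>0$, for small $t$ we have
$$
\varphi(w'-w_j)\le-\kappa t^{1+\theta-\theta s}+O(t^{1+\theta})\le-\frac\kappa2\,t^{(1+\theta)(1-s\tau(\theta))}.
$$
Choosing $t$ so that $ct^{1+\theta}=\epsilon$ proves the claim.

*Step 2: for $0<j<k$, $D(S_j,w_j,s)$ implies $D(S_j,0,s)$.* Here $S_j$ is a cone and $\varphi(w_j)=0$. It suffices to take the points $w'$ provided for radius $1$ and multiply them by $\min\{1,\delta/(1+\|w_j\|)\}$.

Alternating the two steps gives $D(S,\bar w,s)$ with $s=\prod_{j<k}\tau(\theta_j)\ge\sigma$. By (3.2),
$$\Delta(2\epsilon)\ge\kappa\epsilon^{1-s}\ge\kappa\epsilon^{1-\sigma}$$
for all small $\epsilon$. This contradicts the hypothesis. □

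*Remark.* At a local solution, compactness gives $\Delta(\epsilon)\to0$ for small $\delta$. So when $\sigma=1$, as for affine data and polyhedral sets, no constraint qualification is needed.

Call a closed set *nearly polyhedral* at a point if it is $1$-conical there and its tangent cone is polyhedral. Call a Lipschitz mapping $G$ nearly polyhedral at $\bar u$ if its graph is so at $(\bar u,G(\bar u))$. This is the case when
$$G(\bar u+h)=G(\bar u)+H(h)+O(\|h\|^2)$$
with $H$ piecewise linear and positively homogeneous. Examples are all mappings built from $C^{1,1}$ functions by finitely many compositions, maxima, and minima. We use the assumption

**(A)** Φ and $C$ are nearly polyhedral at $\bar u$.

For $\bar v\in M$, define the *threshold* $\alpha^*(\Omega,\bar v)$ as the infimum of all $\alpha\in(0,1]$ with the following property: calmness of order $\alpha$ implies (KT) for every problem over Ω that satisfies (A) and has $(\bar y,-F(\bar u))=\bar v$.

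Under (A), Proposition 2.4 gives the following rule.

(3.4) *If $M$ is $\theta$-conical at $\bar v$ with $\theta\le1$, and $T(\bar v,M)$ has weight $\sigma'$, then $S$ has weight $\tau(\theta)\sigma'$ at $\bar w$.*

**Theorem 3.5.** *Fix an o-minimal structure on the real field. If it is polynomially bounded and the closed convex set Ω is definable, the following hold.*

(a) *There is $\alpha<1$, depending only on Ω, such that calmness of order $\alpha$ implies (KT) for every (OPVIC) over Ω that satisfies (A).*

(b) *Let $C$ and a Lipschitz mapping $\Phi_0$ also be definable. There is $\alpha<1$, depending only on $(\Omega,C,\Phi_0)$, such that calmness of order $\alpha$ implies (KT) whenever $\Phi-\Phi_0$ is $C^{1,1}$ near $\bar u$.*

*If the structure is not polynomially bounded, then (a) fails for some definable $\Omega\subset R^2$, even with affine data.*

*Proof.* (a) The set $M\subseteq R^{2m}$ is closed and definable. By Proposition 2.6 and (3.4), $S$ has weight
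$$\sigma_\Omega:=\tau(\theta_M)^{2m+1}$$
at $\bar w$. By Theorem 3.4, any $\alpha\in(1-\sigma_\Omega,1)$ will do.

(b) Let $S^0\subseteq R^N$ be the set $S$ formed with $\Phi_0$ in place of Φ. It is closed and definable. Adding $(\Phi-\Phi_0)(u)$ to $(r,p,q)$ is a local $C^{1,1}$ diffeomorphism of $S^0$ onto $S$. By Propositions 2.4 and 2.6, $S$ has weight $\tau(\theta_{S^0})^{N+1}$ at $\bar w$. Apply Theorem 3.4.

The last assertion follows from Proposition 2.5(c) and Example 3.6(ii) below. □

A subanalytic Ω, such as a set given by finitely many convex analytic inequalities, is covered after intersecting it with a closed ball around $\bar y$. The order may then depend on the ball.

**Example 3.6.** Let $g$ be even, convex, and $C^2$ on $[-\frac12,\frac12]$, with $g(0)=g''(0)=0$. Take no variable $x$, no constraints other than the variational inequality, and
$$
\Omega=\{y:|y_1|\le\tfrac12,\ y_2\ge g(y_1)\},\qquad F\equiv(0,1),\qquad f=y_1,\qquad\bar y=0.
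$$
Near $\bar v$, the set $M$ is the $C^1$ manifold $\{(t,g(t),sg'(t),-s)\}$ with $(t,s)$ near $(0,1)$. Its tangent plane at $\bar v$ is $R\times\{0\}\times\{0\}\times R$. Every normal therefore has $\xi_1=0$, and (KT) fails.

If $y$ is near $0$ and $\rho(y)\le\epsilon$ with $\epsilon$ small, there is $t$ with $\|y-(t,g(t))\|\le\epsilon$ and $|g'(t)|\le2\epsilon$.

(i) Let $g(t)=|t|^{1+\nu}$ with $1<\nu\le2$. Then $\|y\|=O(\rho(y)^{1/\nu})$, so the problem is calm of order $1/\nu$. On the other hand, $M$ is $(\nu-1)$-conical at $\bar v$. By (3.4), every problem satisfying (A) at this $\bar v$ has weight $1-1/\nu$. Hence $\alpha^*(\Omega,\bar v)=1/\nu$, and every number in $[1/2,1)$ is a threshold.

(ii) Let $g(t)=t^2/L$, where $L=\log(1/|t|)$. Then $g''=2/L+3/L^2+2/L^3$, so $g$ is admissible. For every $\nu>1$ we have $|g'(t)|\ge|t|^\nu$ near $0$. Thus $\|y\|=O(\rho(y)^\alpha)$ for every $\alpha<1$. The problem is calm of all these orders, and $\alpha^*(\Omega,\bar v)=1$.

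In both cases Ω has a $C^2$ boundary near $\bar y$. The rise of the threshold above $1/2$ is thus caused by the variational inequality, and it does not occur for the plain constraint $y\in\Omega$.

**Theorem 3.7.** *Let Ω have the form (2.2), let $\bar v\in M$, and let $\ell=\ell(\bar v)$. Then*
$$\alpha^*(\Omega,\bar v)=1-2^{-(\ell+1)}.$$
*Under (A), the condition $\liminf_{\epsilon\downarrow0}\Delta(\epsilon)/\epsilon^{\alpha^*}=0$ implies (KT). There is a problem with $C^\infty$ data that is calm of order $\alpha^*$ and violates (KT).*

*Proof.* By Propositions 2.4 and 2.7 and by (3.4), $S$ has weight $2^{-(\ell+1)}$ at $\bar w$. So Theorem 3.4 gives the positive assertion. The counterexample uses nested square roots, as in the examples for semidefinite error bounds in [13].

Take $x=(x_0,x')\in R\times R^m$, $F=x'$, $\bar x=(0,-\bar z)$, and no abstract constraint. Use the local coordinates $x_0$ and $(\omega,Y,Z):=\Theta(y,-x')$. In them the variational inequality reads $\omega\in Q$ and $Z\in N(Y,K)$.

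Define $\ell$ triples of linear forms in $Y$ as follows. A second order factor $\{Y_0\ge\|(Y_1,Y_2,\dots)\|\}$ of $K$ contributes $(Y_0-Y_1,Y_0+Y_1,Y_2)$. A factor $\mathbb S^\beta_+$ contributes $(Y_{11},Y_{jj},Y_{1j})$ for $j=2,\dots,\beta$. Number the triples as $(a_i,b_i,c_i)$, $i=1,\dots,\ell$. On $K$ they satisfy
$$a_i\ge0,\qquad b_i\ge0,\qquad c_i^2\le a_ib_i.$$
Put $c_0:=x_0$ and fix $e\in\operatorname{int}K$. Take the objective and inequality constraints
$$
f=-c_\ell-\langle e,Z\rangle,\qquad x_0^2\le0,\qquad a_i\le0,\qquad b_i\le c_{i-1}\quad(i=1,\dots,\ell).
$$

*Calmness.* Let $\rho(u)\le\epsilon$. After moving $u$ by at most $\epsilon$, we may assume that the variational inequality holds and the inequalities are violated by $O(\epsilon)$. Then $c_0=O(\epsilon^{1/2})$ and $c_i^2=O(\epsilon(|c_{i-1}|+\epsilon))$. By induction $c_i=O(\epsilon^{1-2^{-(i+1)}})$. Since $Z\in K^\circ$, we have $\langle e,Z\rangle\le0$. So the problem is calm of order $1-2^{-(\ell+1)}$.

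*Failure of (KT).* Suppose that (KT) holds, and let $\mathcal L:=f+\langle\psi,\gamma\rangle$. Because $F=x'$, (KT) says that $\nabla_{x_0}\mathcal L=0$ and $-\nabla_{(y,z)}\mathcal L\in N(\bar v,M)$, where $z=-x'$. In the new coordinates this gives
$$(-\nabla_Y\mathcal L,\,e)\in N(0,\operatorname{gph}N_K).$$

Write this vector as a limit of proximal normals $(\xi^k,e^k)$ at points $(Y^k,Z^k)$. Scaling $Z^k$ shows that $\langle e^k,Z^k\rangle=0$. For large $k$ we have $e^k\in\operatorname{int}K$, and hence $Z^k=0$. Since $(Y^k+K)\times\{0\}$ lies in the graph, $\xi^k\in K^\circ$. Therefore $-\nabla_Y\mathcal L\in K^\circ$.

It follows that the linear form
$$
-c_\ell+\sum_i\gamma_ia_i+\sum_i\gamma_i'(b_i-c_{i-1})
$$
is nonnegative for $(x_0,Y)\in R\times K$, where $\gamma_i,\gamma_i'$ are the corresponding components of $\gamma$.

For $t>0$ put $x_0=1$, $a_i=\ell t$, $b_i=c_{i-1}$, and $c_i=\sqrt{tb_i}$, and set all other entries of $Y$ to zero. Then $Y\in K$; for the semidefinite factors this follows from a Schur complement. The form takes the value $-t^{1-2^{-\ell}}+O(t)$, which is negative for small $t$. This is a contradiction. □

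The next example separates our hypothesis from earlier ones.

**Example 3.8.** Let $\Omega=\mathbb S^2_+$, $y=Y$, $x=(x_0,X)$, $F=X$, and $\bar u=0$. Minimize $X_{12}$ subject to the variational inequality and
$$
x_0^2\le0,\qquad Y_{11}\le x_0,\qquad X_{11}\le0,\qquad X_{22}\le Y_{12}.
$$
Here $\alpha^*=3/4$. To estimate Δ, we may assume that $X,Y\succeq0$, $XY=0$, and the inequalities hold up to $O(\epsilon)$. Then
$$X_{12}^2=O(\epsilon X_{22}),\qquad Y_{11}=O(\epsilon^{1/2}),\qquad X_{22}Y_{12}=-X_{12}Y_{11}.$$
Hence $X_{22}^2\le X_{22}Y_{12}+O(\epsilon X_{22})=O(\epsilon X_{22}^{1/2})$. This gives $X_{22}=O(\epsilon^{2/3})$ and $X_{12}=O(\epsilon^{5/6})$. The problem is calm of order $5/6$, so Theorem 3.7 applies.

Now consider, for $s,t>0$, the points
$$
x_0=t,\qquad Y=t\begin{pmatrix}1&s\\s&s^2\end{pmatrix},\qquad X=ts\begin{pmatrix}s^2&-s\\-s&1\end{pmatrix}.
$$
They have $f=-ts^2$, and the only violations are $x_0^2=t^2$ and $X_{11}=ts^3$. Taking $t=s^3$ shows that the problem is not calm of order $1$.

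Linearization removes the constraint $x_0^2\le0$. Fixing $t$ and letting $s\downarrow0$ shows that the linearized problem is not calm either, so its constraints are not metrically subregular.

Finally, the origin also minimizes $-x_0$ over the feasible set, and (KT) fails for that objective. Hence no constraint qualification that is independent of the objective holds here.

## 4. Constraint qualifications.

Assumption (A) restricts the objective. In this section we remove that restriction by placing the Hölder estimate on the constraints. Let Σ be the feasible set of (OPVIC).

**Definition 4.1.** The constraints have an *error bound of order* $\alpha\in(0,1]$ at $\bar u$ if $\operatorname{dist}(u,\Sigma)=O(\rho(u)^\alpha)$ for $u$ near $\bar u$.

We first show that error bounds survive linearization with a controlled loss of order.

**Lemma 4.2.** *Let $W$ be $\theta$-conical at $w\in Z:=W\cap\ker A$, and suppose that $\operatorname{dist}(w',Z)=O(\|Aw'\|^\alpha)$ for $w'\in W$ near $w$, where $\alpha\le1$. Assume that*
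$$\alpha':=1-(1-\alpha)/\tau(\theta)>0.$$
*Put $T:=T(w,W)$ and $Z':=T\cap\ker A$. Then*

(a) *$\operatorname{dist}(w+th,Z)=o(t)$ for each $h\in Z'$;*

(b) *$\operatorname{dist}(h,Z')=O(\|Ah\|^{\alpha'})$ on bounded subsets of $T$.*

*Proof.* We may take $w=0$. If $\theta=\infty$, then $W=T$ near $0$ and both claims follow by scaling.

Let $\theta<\infty$, and put
$$r(v):=\operatorname{dist}(v,W)+\|Av\|,\qquad r'(v):=\operatorname{dist}(v,T)+\|Av\|.$$
The function $r'$ is positively homogeneous. By (2.1) and by projection onto $W$, there are $c,\mu>0$ such that near $0$
$$
|r(v)-r'(v)|\le c\|v\|^{1+\theta},\qquad\operatorname{dist}(v,Z)\le\mu\,r(v)^\alpha .
$$
Since $(1+\theta)\alpha=1+\theta\alpha'>1$, part (a) follows.

For (b), let $\|h\|\le2$ and $r'(h)\le\epsilon$, with $\epsilon>0$ small. Define $t$ by $3^{1+\theta}ct^\theta=\epsilon/2$. Then $r(th)\le2t\epsilon$. So there is $h^+$ with $th^+\in Z$ and
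$$
\|h^+-h\|\le\mu(2t\epsilon)^\alpha/t=c'\epsilon^{\alpha'},
$$
where $c'$ is a constant. For small $\epsilon$ we have $\|h^+\|\le3$, and therefore
$$r'(h^+)=r'(th^+)/t\le3^{1+\theta}ct^\theta=\epsilon/2.$$

Choose $\epsilon_0$ so small that this step is valid for all $\epsilon\le\epsilon_0$ and $c'\epsilon_0^{\alpha'}/(1-2^{-\alpha'})\le1$. Start from $h\in T$ with $\|h\|\le1$ and $0<\epsilon:=\|Ah\|\le\epsilon_0$. Repeat the step with $\epsilon,\epsilon/2,\epsilon/4,\dots$. The iterates stay in the ball of radius $2$. They converge to a point of $Z'$ within distance $c'\epsilon^{\alpha'}/(1-2^{-\alpha'})$ of $h$.

If $\|Ah\|>\epsilon_0$, the estimate follows from $0\in Z'$. Scaling extends it to bounded sets. □

**Theorem 4.3.** *Suppose that the set $S$ of the reduced model has weight $\sigma$ at $\bar w$, and that the constraints have an error bound of order $\alpha>1-\sigma$ at $\bar u$. Then (KT) holds for every Lipschitz $f$ for which $\bar u$ is a local solution.*

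*Proof.* Suppose that (KT) fails. Take the chain of Lemma 3.3 and exponents $\theta_j$ as in Definition 2.3. Define
$$\alpha_0:=\alpha,\qquad 1-\alpha_{j+1}:=(1-\alpha_j)/\tau(\theta_j).$$
Then $1-\alpha_j\le(1-\alpha)/\sigma<1$ for $j\le k$. Let $Z_j:=S_j\cap\ker A$.

We show by induction on $j<k$ that $w_j$ minimizes $\varphi_j$ locally over $Z_j$, and that $\operatorname{dist}(w',Z_j)=O(\|Aw'\|^{\alpha_j})$ for $w'\in S_j$ near $w_j$. For $j=0$ this follows from the hypotheses, (3.2), and the Lipschitz continuity of $w(\cdot)$.

Assume it for $j$. Lemma 4.2(a) and the Lipschitz continuity of $\varphi_j$ give $\varphi_{j+1}\ge0$ on $Z_{j+1}$. If $j+1<k$, then $\varphi_{j+1}(w_{j+1})=0$, so $w_{j+1}$ is a minimizer. Lemma 4.2(b) supplies the error bound at $w_{j+1}$, which completes the induction.

For $j=k-1$ the same argument gives $\varphi_k(w_k)\ge0$. This contradicts the choice of the chain. □

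Rule (3.4) holds for the reduced model as soon as $(\psi,F)$ and $C$ are nearly polyhedral. We obtain the following.

**Corollary 4.4.** *Let $(\psi,F)$ and $C$ be nearly polyhedral at $\bar u$. An error bound of order $\alpha$ is a constraint qualification for all Lipschitz objectives in each of these cases:*

(1) *Ω is definable in a polynomially bounded o-minimal structure and $\alpha>1-\sigma_\Omega$, where $\sigma_\Omega>0$ is the constant in the proof of Theorem 3.5;*

(2) *Ω has the form (2.2) and $\alpha>1-2^{-(\ell(\bar v)+1)}$.*

The problems in Example 3.6 have error bounds of the orders stated there. Hence the inequality $\alpha>1-\sigma$ in Theorem 4.3 cannot be relaxed for any $\sigma\in(0,1/2]$, and polynomial boundedness cannot be omitted in (1). We do not claim that the order in (2) is optimal for error bounds.

To summarize, let $\bar u$ be a local solution satisfying (A), and let Ω and $\alpha$ be as in Corollary 4.4. Then
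$$
\begin{array}{ccccc}
\text{error bound of order }1&\Longrightarrow&\text{error bound of order }\alpha&&\\
\Downarrow&&\Downarrow&&\\
\text{calmness of order }1&\Longrightarrow&\text{calmness of order }\alpha&\Longrightarrow&\text{(KT)}.
\end{array}
$$

## 5. Applications to bilevel programming problems.

Consider
$$
\text{(BP)}\qquad\min f(x,y)\quad\text{s.t.}\quad x\in X,\quad y\in\operatorname{Sol}(x):=\operatorname*{argmin}_{y'\in\Omega}g(x,y'),
$$
where $X$ is closed and $g(x,\cdot)$ is convex and differentiable. This is (OPVIC) with $F=\nabla_yg$ and $C=X\times R^m$. Uniform quadratic growth in the lower level problem gives an error bound of order $1$. Our results allow slower growth.

**Theorem 5.1.** *Let $\bar u$ be a local solution of (BP), with $f$ and $\nabla_yg$ Lipschitz near $\bar u$. Let $\nabla_yg$ be nearly polyhedral at $\bar u$, and let $X$ be nearly polyhedral at $\bar x$. Suppose that there are $c>0$ and $\nu\ge2$ such that, for all $(x,y)\in X\times\Omega$ near $\bar u$, the set $\operatorname{Sol}(x)$ is nonempty and*
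$$
g(x,y)-\min_\Omega g(x,\cdot)\ge c\operatorname{dist}(y,\operatorname{Sol}(x))^\nu .
$$
*Assume one of the following:*

(a) *Ω is definable in a polynomially bounded o-minimal structure and $\nu<2+\sigma_\Omega/(1-\sigma_\Omega)$;*

(b) *Ω has the form (2.2) and $\nu<2+1/(2^{\ell(\bar v)+1}-1)$.*

*Then there is $\eta\in R^m$ such that*
$$
0\in\partial f(\bar u)+\partial\langle\nabla_yg,\eta\rangle(\bar u)+N(\bar x,X)\times D^*N_\Omega(\bar y,-\nabla_yg(\bar u))(\eta).
$$

*Proof.* For $u$ near $\bar u$, take $u'=(x',y')\in X\times\Omega$ and $q\in\nabla_yg(u')+N(y',\Omega)$ as in (3.1). Let $y^*$ be the point of $\operatorname{Sol}(x')$ nearest to $y'$. By convexity,
$$
c\|y'-y^*\|^\nu\le\langle\nabla_yg(u'),y'-y^*\rangle\le\langle q,y'-y^*\rangle .
$$
Thus $\|y'-y^*\|\le(\|q\|/c)^{1/(\nu-1)}$, and the constraints have an error bound of order $1/(\nu-1)$. Under (a) or (b) this order is admissible in Corollary 4.4. □

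*Remark.* For $\ell=0$, condition (b) reads $\nu<3$. This cannot be improved, as $\Omega=R$, $g=|y|^3$, $f=y$ shows.

The range $2<\nu<3$ contains problems that are not calm of order $1$. Take $X=\Omega=R$, $f=-y$, $\bar u=0$, an integer $k\ge2$, and
$$g=(|y|-x^{2k})_+^2+x^2y^2.$$
Then $\operatorname{Sol}(x)=\{0\}$ and $\nabla_yg=2y+O(\|u\|^2)$. Treating $|y|\le2x^{2k}$ and $|y|>2x^{2k}$ separately gives growth of order $\nu=2+1/k$, so Theorem 5.1 applies. Along $y=x^{2k}$, however, $f=-x^{2k}$ while $\rho=2x^{2k+2}$.
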